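# The Method of Correlations for Depth-Two Circuits with Arbitrary Weights and Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study depth-two threshold circuits whose inputs are Gaussian and whose weights, in both layers, are arbitrary real numbers. We prove that the output of every such circuit with $S$ gates has correlation at least $\exp(-O(\log^8 S))$ with a single threshold function of the inputs. The bound does not depend on the weights or on the number of inputs, and it assumes no orthogonality among the gates.

Our argument also gives: (1) the same bound, on Gaussian inputs, for the sign of a ReLU network with one hidden layer, and a similar bound for piecewise-polynomial gates; (2) a super-polynomial lower bound on the size of such networks for every function whose correlation with all threshold functions is at most $\exp(-\log^9 n)$, when the allowed error probability is equally small; (3) a super-polynomial separation of depth three from depth two at that error; and (4) the same separation for threshold circuits that compute exactly on integer inputs of $\log^9 n$ bits each. The corresponding questions for boolean inputs remain open.

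## 1 Introduction

A depth-two threshold circuit of size $S$ compares $S$ linear forms in its inputs with fixed thresholds, and outputs the sign of a weighted sum of the answers. The classical lower bound for such circuits is due to Hajnal et al. [9]. If the weights of the output gate are small integers, the output must be correlated with one of the first-layer gates. A function that is almost uncorrelated with every threshold function therefore needs many gates.

Roychowdhury, Orlitsky, Siu and Kailath [15] called this the *method of correlations* and asked how far it extends to large weights. They showed that it remains effective when the functions feeding the output gate are orthogonal. They also showed that it can fail otherwise: every $n$-variable boolean function is a threshold function of $O(n)$ functions whose correlations with it are at most $2^{-(n-1)}$.

These results leave out the case that motivated them. The first-layer gates of a depth-two circuit need not be orthogonal, but they are far from arbitrary. For other input distributions the answer can be negative. It follows from [8] that, under a suitable distribution on the cube, a small depth-two circuit can have correlation $2^{-n^{\Omega(1)}}$ with every threshold function. For uniform boolean inputs, a positive answer would give super-polynomial lower bounds for depth-two threshold circuits, a well-known open problem [4, 10].

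In this paper we give a positive answer for Gaussian inputs. We prove: (1) an inverse quasi-polynomial lower bound on the correlation of any depth-two threshold circuit with some threshold function; (2) its extension to ReLU and piecewise-polynomial gates; (3) the resulting size lower bounds for computation with very small error; and (4) separations of depth three from depth two, for Gaussian inputs at very small error and for integer inputs with polylogarithmically many bits. None of these results restricts the weights in either layer.

Earlier lower bounds that allow arbitrary output weights and reach super-polynomial size restrict the first layer, to parities [2], modular gates [11], or threshold gates with bounded weights [7]. We use the geometry of the first-layer hyperplanes in place of such a restriction.

Section 2 gives the definitions. Section 3 states the results and relates them to earlier work, and Section 4 contains the proofs.

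## 2 Definitions and Background

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Expectations and the norm $\|\cdot\|$ of $L^2$ refer to $\gamma$. We put $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise. A *threshold function* is a function $\operatorname{sgn}(\langle v,x\rangle-\theta)$; constants are included.

A *depth-two threshold circuit* of size $S$ computes
$$f(x)=\operatorname{sgn}\Big(w_0+\sum_{j=1}^S w_j\operatorname{sgn}(\langle v_j,x\rangle-\theta_j)\Big).$$
Replacing the inner signs by $\max(0,\cdot)$ gives a *depth-two ReLU classifier*. Both are special cases of
$$f=\operatorname{sgn}p,\qquad p=q_0+\sum_{j=1}^S q_j\,\mathbf 1_{H_j},\tag{1}$$
where the $H_j$ are halfspaces and the $q_j$ are real polynomials of degree at most $D$.

**Definition 1** The *correlation* of $f,g:\mathbb R^n\to\{-1,1\}$ is $C_{fg}=\mathbb E[fg]$. We write $\hat C(f)$ for the supremum of $|C_{fh}|$ over all threshold functions $h$.

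Variables on which $f$ does not depend have no effect on $\hat C(f)$, since fixing them in a threshold function leaves a threshold function.

We use four standard facts.

**(F1)** (Prékopa [14].) Marginals of log-concave functions are log-concave. Hence, among parallel sections of a symmetric convex set, the central one has the largest measure under a centered isotropic Gaussian.

**(F2)** (Chebyshev and Remez; see [1].) Let $\pi$ be a univariate polynomial of degree at most $D$. For $|t|\ge1$, we have $|\pi(t)|\le(2|t|)^D\sup_{[-1,1]}|\pi|$. For a subset $E$ of positive length in an interval $W$, we have $\sup_W|\pi|\le(4|W|/|E|)^D\sup_E|\pi|$.

**(F3)** (Carbery and Wright [3].) A nonzero polynomial $R$ of degree at most $D$ satisfies $\gamma(|R|\le\eta\|R\|)=O(D\eta^{1/D})$.

**(F4)** A nonzero affine function $\lambda$ satisfies $\Pr(|\lambda(y)|\le\eta\|\lambda\|)\le3\eta$ when $y\sim N(0,s^2I)$ and $s\ge1$.

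To check (F4), note that the density of $\lambda(y)$ is at most $1/\|\lambda\|$ if $|\nabla\lambda|\ge\|\lambda\|/2$. Otherwise, for $\eta\le1/3$, the interval in question lies at distance at least $\|\lambda\|/2$ from the mean, where the same density bound holds.

## 3 Summary of Results

Throughout, $C$ and $c$ denote positive absolute constants.

**Correlation Theorem** *Let $n,S,D\ge1$, and let $f$ have the form (1), with arbitrary real coefficients. Then, under the Gaussian measure,*
$$\hat C(f)\ge\exp\big(-C D^3\log^8(2nSD)\big).$$

A network of size $S$ depends on at most $S$ linear forms, so for networks the dimension drops out.

**Corollary 1** *A depth-two threshold circuit or ReLU classifier of size $S\ge2$ satisfies $\hat C(f)\ge\exp(-C\log^8S)$.*

By an affine change of variables, the same holds under every nondegenerate Gaussian distribution. The threshold function that we find need not be one of the gates of the circuit.

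Changing a function on a set of measure $\varepsilon$ changes $\hat C$ by at most $2\varepsilon$. This gives the method of correlations for unrestricted weights.

**Corollary 2** *Suppose a depth-two threshold circuit or ReLU classifier of size $S\ge2$ computes $g$ with error probability $\varepsilon$ on Gaussian inputs, and $\hat C(g)+2\varepsilon<1$. Then*
$$S\ge\exp\Big(c\log^{1/8}\frac1{\hat C(g)+2\varepsilon}\Big).$$

For orthogonal input functions on the cube, [2, 15] give the sharper bound $S\ge1/\hat C$. For small output weights, [9] gives a polynomial relation. Corollary 2 needs neither assumption.

It is asked in [15] whether polynomial-size threshold circuits of depth three are stronger than those of depth two. Consider
$$\mathrm{Par}(x)=\prod_{i=1}^n\operatorname{sgn}x_i .$$
A depth-three threshold circuit computes it with $2n+1$ gates: one layer takes the signs, and the usual depth-two parity circuit follows.

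**Corollary 3** *A depth-two threshold circuit or ReLU classifier of size $S\ge2$ that computes $\mathrm{Par}$ with error probability at most $\varepsilon\le1/2$ on Gaussian inputs has*
$$S\ge\exp\big(c\min\{n,\log(1/\varepsilon)\}^{1/8}\big).$$

**Corollary 4** *Let $m\ge n\ge2$. A depth-two threshold circuit of size $S\ge2$ that computes $\mathrm{Par}$ on all vectors of odd integers in $[-m,m]^n$ has*
$$S\ge\exp\big(c\min\{n,\log(m/n)\}^{1/8}\big).$$

These bounds are super-polynomial once $\log(1/\varepsilon)$ or $\log m$ reaches $\log^9n$. The depth separations of Eldan and Shamir [6] and Daniely [5] allow much larger error, but they concern mean-square approximation by a network with a linear output. Here only the sign of the output has to be correct.

We next explain informally why rounding the weights does not suffice. Merging hyperplanes that are within distance $\delta$ may change $f$ on a set of measure about $S\delta$. The Gram matrix of the merged gates can still have an eigenvalue of order $\delta$, so the correlation that it guarantees is smaller than the rounding error. This can happen at every $\delta$, because nearly parallel gates with huge opposite weights can concentrate $p$ on ever thinner wedges.

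Our proof has three steps.

1. We group the hyperplanes into clusters of $O(\log S)$ possible widths. On a large convex part of the central hyperplane of each cluster, every wider cluster is either avoided or rarely met.
2. We find a thin window around one central hyperplane, in which the merged version of $p$ has comparable maximum and average size. The ratio does not depend on the gaps between the widths, so large gaps make the merging error negligible.
3. We replace the indicator of the convex part by a function that is smooth in all but a few directions. Such a test function can be reduced to a single threshold function.

The last step uses Macbeath's symmetric regions of a convex body [13]. Its passage from noise to low degree follows the idea of Linial, Mansour and Nisan [12].

## 4 Proofs

### 4.1 Normalization

Replacing $p$ by $p-\eta$, and letting $\eta\downarrow0$ outside a countable set, we may assume that $p\ne0$ almost everywhere.

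Enlarge $S$ so that it exceeds the number of halfspaces, $n$, $D^3$ and a large absolute constant. Add unused variables so that $n=S+1$. Put $L=\lfloor\log_2S\rfloor$. We must show that $\hat C(f)\ge\exp(-O(D^3L^8))$.

A random unit vector has inner product less than $S^{-2}$ in magnitude with a given unit vector with probability at most $S^{-2}\sqrt{S+1}$. So some direction has inner product at least $S^{-2}$ in magnitude with all the unit normals. Take it as the first axis and write $x=(t,y)$ with $y\in\mathbb R^S$. After adjusting the polynomials,
$$p=q_0+\sum_jq_jh_j,\qquad h_j=\mathbf 1[t>\lambda_j(y)],$$
where each $\lambda_j$ is affine and $|\nabla\lambda_j|\le S^2$. We call the indices $j$ *gates*, and include one extra gate with $\lambda_j=q_j=0$. There are at most $S$ gates. The *distance* between gates $j$ and $j'$ is $\|\lambda_j-\lambda_{j'}\|$.

Fix the parameters
$$\alpha=S^{-5}(4S)^{-L-1},\qquad \Gamma=\alpha^{-9},\qquad \Lambda=\Gamma^{18D},\qquad r_i=\Lambda^{\,i-L-1}.$$
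Define $\sigma>0$ by
$$8S\exp\big(-1/(40\sigma^2)\big)=\alpha^{70D}.$$
Then $\log(1/\alpha)=O(L^2)$, $\sigma\le1/4$ and $\sigma^{-2}=O(DL^2)$.

We measure convex sets with the wider Gaussian $\gamma^*=N(0,2(1-\sigma^2)I)$ on $\mathbb R^S$. Let $B=[-\sqrt S/2,\sqrt S/2]^S$. Then $\gamma^*(B)\ge3/4$, and every affine $\lambda$ satisfies
$$|\lambda(y)|\le S\|\lambda\|\quad\text{for }y\in B.\tag{2}$$

### 4.2 Clusters

We first remove the gates that are almost constant.

**Lemma 1** *There are a number $\tau\in[1,2]$, a division of the gates into* frozen *and* live *ones, and a set $K_0$ cut from $B$ by one halfspace per frozen gate, such that $\gamma^*(K_0)\ge1/2$ and:*

- *for frozen $j$, the function $h_j$ is constant on $(-\tau,\tau)\times K_0$;*
- *for live $j$, the set $K_0\cap\{|\lambda_j|\le\tau-1/S\}$ has $\gamma^*$-measure at least $S^{-5}$.*

*Proof.* Start with $K_0=B$ and $\tau=2$, and write $\tau'=\tau-1/S$. Suppose that, for an unfrozen gate $j$ and one choice of sign,
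$$\gamma^*(K_0\cap\{\pm\lambda_j<\tau'\})\le\frac1{4S}.$$
Remove this set from $K_0$, freeze $j$, and replace $\tau$ by $\tau'$. Repeat as long as possible. The total measure removed is at most $1/4$, and the first assertion holds.

Let $j$ be live, so that $\tau'\ge1$. If $K_0\cap\{|\lambda_j|\le\tau'\}$ has measure less than $1/(8S)$, then each of $K_0\cap\{\lambda_j>\tau'\}$ and $K_0\cap\{\lambda_j<-\tau'\}$ has measure at least $1/(8S)$.

The range of $\lambda_j$ on $B$ has length at most $S^3$. So the density of $\lambda_j$ under $\gamma^*$ restricted to $K_0$ reaches $1/(8S^4)$ on both sides of $[-\tau',\tau']$. By (F1) it is at least that large throughout the interval, which proves the second assertion. ∎

The extra gate is live. Every live gate has $|\lambda_j|\le2S^3$ on $B$.

We now partition the live gates into *clusters*. Each cluster has a distinguished gate $b$, its *center*, and a *radius* $r(b)\in\{r_0,\dots,r_L\}$. Let $I_b(y)$ be the smallest closed interval containing $\lambda_j(y)$ for all gates $j$ in the cluster.

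**Clustering Lemma** *The partition can be chosen, together with a polyhedron $K_a\subseteq K_0$ for each center $a$, so that:*

1. *$K_a$ is an intersection of at most $4S$ halfspaces, $\gamma^*(K_a)\ge\alpha$, and $|\lambda_a|\le\tau-1/(2S)$ on $K_a$.*
2. *For $y\in B$, the interval $I_b(y)$ lies within $\alpha^{-2}r(b)$ of $\lambda_b(y)$.*
3. *Distinct centers of the same radius $r$ are at distance at least $\Lambda r/2$.*
4. *If $r(b)>r(a)$, then either $\|\lambda_a-\lambda_b\|\ge\sqrt\Lambda\,r(b)/2$, or $\operatorname{dist}(\lambda_a(y),I_b(y))\ge r(b)/2$ for all $y\in K_a$.*

*Proof.* Give each live gate the initial set $K_j=K_0\cap\{|\lambda_j|\le\tau-1/S\}$. We form the clusters of radius $r_i$ in rounds $i=L,L-1,\dots,0$. Let $U$ be the set of unassigned live gates at the start of round $i$. We maintain the following invariant:

> No gate of $U$ has $2^{i+1}$ or more gates of $U$, counting itself, within distance $r_{i+1}$.

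It holds initially because $S<2^{L+1}$.

*Choosing the centers.* Call a gate of $U$ *heavy* if at least $2^i$ gates of $U$ lie within distance $r_i$ of it. By the invariant, the distance between two heavy gates cannot lie in $(2r_i,r_{i+1}/2]$. Take as centers a maximal set of heavy gates at mutual distances greater than $2r_i$. This gives property 3.

Start the cluster of each center $b$ with the gates of $U$ within distance $2r_i$ of it. All heavy gates are now assigned, so the invariant holds in the next round. In round $0$ every remaining gate is heavy, so all live gates are eventually assigned.

*Enlarging the clusters.* The *zone* of $b$ consists of the gates of $U$ within distance $\sqrt\Lambda\,r_i$ of $b$. The zones of one round are disjoint. For an unassigned gate $j$ in the zone of $b$, consider the two polyhedra
$$K_b\cap\{\lambda_j\ge\max I_b+r_i\},\qquad K_b\cap\{\lambda_j\le\min I_b-r_i\}.\tag{3}$$
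If both have $\gamma^*$-measure at most $\gamma^*(K_b)/(4S)$, add $j$ to the cluster and update $I_b$. Repeat as long as possible.

For each gate $j$ of the zone that is still unassigned, replace $K_j$ by a set in (3) of measure greater than $\gamma^*(K_b)/(4S)$. Declare $b$ to be the *host* of $j$, replacing any earlier host. The set of a center never changes after that center is chosen.

The least measure of the sets $K_j$ drops by a factor of at most $4S$ per round, so it stays at least $\alpha$. Each $K_j$ is defined by the $2S$ faces of $B$, two initial inequalities, and at most one further inequality per gate.

*Property 2.* Each addition to the cluster of $b$ moves the endpoints of $I_b(y)$ by at most $r_i$, except on a fraction $1/(2S)$ of $K_b$. By (2), all members $j$ therefore satisfy $|\lambda_j-\lambda_b|\le3Sr_i$ on at least half of $K_b$. Now (F4) gives $\|\lambda_j-\lambda_b\|\le18Sr_i/\alpha$, and (2) gives property 2.

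*Properties 1 and 4.* Follow the final hosts from a center $a$ to obtain a chain $a=a_0,a_1,\dots,a_m$, where $a_m$ has no host. The radii increase along the chain, and $K_{a_0}\subseteq\dots\subseteq K_{a_m}$. Summing a geometric series gives
$$\|\lambda_a-\lambda_{a_l}\|\le2\sqrt\Lambda\,r(a_l).\tag{4}$$
The gate $a_m$ still has its initial set, and $r(a_m)\le1/\Lambda$. So (2) and (4) complete the proof of property 1.

Suppose $r(b)>r(a)$, and let $a_l$ be the last member of the chain with radius below $r(b)$. By (4), $\|\lambda_a-\lambda_{a_l}\|\le r(b)/(2S)$. The gate $a_l$ was still unassigned at the end of the round of $b$.

If $a_l$ was outside the zone of $b$, the first alternative in property 4 follows. If it was inside, its final host has radius at most $r(b)$, and by the choice of $l$ that host is $b$. The second alternative then follows from (2) and (3). ∎

Let $Q_b$ be the sum of the $q_j$ over the cluster of $b$. Absorb the frozen gates and $q_0$ into one polynomial $Q_0$, and put
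$$\tilde p=Q_0+\sum_{b\text{ a center}}Q_bh_b .$$
Then
$$p(t,y)=\tilde p(t,y)\quad\text{if }y\in K_0,\ |t|<\tau,\ t\notin\textstyle\bigcup_bI_b(y).\tag{5}$$

### 4.3 The window

**Window Lemma** *There are a center $a$ and a function $g$ on $\mathbb R^{S+1}$ with the following properties.*

1. *$g$ is a sum of $O(S)$ terms $R\,\mathbf 1_P$. Here $P$ is an intersection of at most four halfspaces, and $R$ is a polynomial of degree at most $D$ with $\|R\|\le\exp(O(D^2L^3))$.*
2. *The function $F(y)=\mathbb E_t[f(t,y)g(t,y)]$ satisfies $|F|\le1$ on $B$.*
3. *On $K_a$ we have $F(y)\ge\alpha^{65D}\mathbf 1[y\notin Y]-e(y)$, where $\gamma(Y)\le3\alpha^5$, $e\ge0$ and $\mathbb E[e\,\mathbf 1_{K_a}]\le\alpha^{70D}$.*

*Proof.* **Step 1: rewriting $\tilde p$.** A *scale* is one of the numbers $\Gamma^{-1},\Gamma^{-3},\Gamma^{-5},\dots$. The radii are even powers of $\Gamma$, so a scale and a radius always differ by a factor of at least $\Gamma$.

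At scale $\delta$, join two centers if their distance is at most $\delta/(2S^2)$. Each component of this graph has diameter at most $\delta/(2S)$. By (2), centers $b,b'$ in the same component satisfy
$$|\lambda_b-\lambda_{b'}|\le\delta/2\quad\text{on }B.\tag{6}$$

Order the centers by radius, breaking ties in a fixed way, and call the largest center in a component its *leader*. Let $\delta_b$ be the largest scale at which $b$ is a leader, and let $\mathcal C_b$ be its component at that scale. We claim that
$$\delta_b\ge\Gamma r(b).\tag{7}$$
By properties 3 and 4, any two distinct centers are at distance at least $1/(2S)$ times the larger of their radii. At scale $\Gamma r(b)$, the centers of larger radius are therefore isolated. By property 3, the other centers of radius $r(b)$ are too far away to lie in the component of $b$. This proves (7).

Put $R_b=\sum_{b'\in\mathcal C_b}Q_{b'}$. If $\delta_b<\Gamma^{-1}$, let $b^+$ be the leader of the component of $b$ at scale $\Gamma^2\delta_b$. If $\delta_b=\Gamma^{-1}$, put $h_{b^+}=0$. The pointers $b\mapsto b^+$ form a forest in which the subtree rooted at $b$ is $\mathcal C_b$. Telescoping along this forest gives
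$$\tilde p=Q_0+\sum_bR_b\,(h_b-h_{b^+}).\tag{8}$$

**Step 2: choosing the window.** Define
$$N_b=\sup\{|R_b(t,y)|:\ y\in B,\ |t-\lambda_b(y)|\le\delta_b\}.$$
Choose $a$ with the largest value $N=N_a$. Put $\delta=\delta_a$ and
$$W(y)=[\lambda_a(y)-\delta,\ \lambda_a(y)+\delta].$$

Let $y\in B$ and $t\in W(y)$. If the term of $b$ in (8) is nonzero, then $|t-\lambda_b(y)|\le\Gamma^2\delta_b$. This follows from (6) when $b$ is not a root, and from $4S^3+1\le\Gamma$ when it is. Hence (F2) gives
$$|\tilde p-Q_0|\le S(2\Gamma^2)^DN\le\alpha^{-20D}N.\tag{9}$$

Let $N_0$ be the supremum of $|Q_0|$ over the same points $(t,y)$, and put $M=N_0+\alpha^{-20D}N$. Then $|\tilde p|\le M$ at these points. Moreover $M>0$. Otherwise $\tilde p$ would vanish identically, and by (5) $p$ would vanish on a set of positive measure.

**Step 3: the merging error.** We divide the centers $b$ into three groups.

- If $r(b)\le\delta/\sqrt\Lambda$, then $|I_b(y)|\le2\alpha^{-2}\delta/\sqrt\Lambda$ on $B$.
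- If $r(b)>\delta$, then $r(b)\ge\Gamma\delta$, and $r(b)>r(a)$ by (7). Under the second alternative of property 4, $I_b(y)$ misses $W(y)$ for all $y\in K_a$. Under the first, they meet only if $|\lambda_a(y)-\lambda_b(y)|\le2\alpha^{-2}r(b)$. By (F4), this has probability at most $12\alpha^{-2}/\sqrt\Lambda$.
- The centers with $\delta/\sqrt\Lambda<r(b)<\delta$ all have the same radius. For them, $I_b(y)$ lies within $\alpha^7\delta$ of $\lambda_b(y)$. By property 3, all but at most one are at distance at least $\sqrt\Lambda\,\delta/4$ from $a$. For each of these, $I_b(y)$ meets $W(y)$ with probability at most $24/\sqrt\Lambda$.

If the third group has an exceptional center $b$, obtain $W'(y)$ from $W(y)$ by deleting the points within $\alpha^7\delta$ of $\lambda_b(y)$. Otherwise put $W'=W$. Let $e(y)$ be the length of $W'(y)\cap\bigcup_bI_b(y)$, divided by $\delta$. Since $\sqrt\Lambda=\alpha^{-81D}$,
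$$\mathbb E[e\,\mathbf 1_{K_a}]\le48S\alpha^{-2}/\sqrt\Lambda\le\alpha^{70D}.$$

**Step 4: the average size of $\tilde p$.** We claim that, outside a set $Y$ with $\gamma(Y)\le3\alpha^5$,
$$|\lambda_b(y)-\lambda_{b'}(y)|\ge\alpha^6\delta\quad\text{for all centers }b\in\mathcal C_a,\ b'\notin\mathcal C_a,\tag{10}$$
$$\sup_{W(y)}|R_a(\cdot,y)|\ge\alpha^{7D}N,\qquad \sup_{W(y)}|Q_0(\cdot,y)|\ge\alpha^{7D}N_0.\tag{11}$$

Each pair in (10) is at distance greater than $\delta/(2S^2)$. By (F4), condition (10) fails with probability at most $6S^4\alpha^6\le\alpha^5$.

For (11), choose $s\in[-1,1]$ so that the polynomial $R(y)=R_a(\lambda_a(y)+s\delta,y)$ has $\sup_B|R|=N$. Its expansion in orthonormal Hermite polynomials has at most $(S+1)^D$ terms, and each of these polynomials is bounded by $S^D$ on $B$. Hence $\|R\|\ge S^{-2D}N$. By (F3) with $\eta=\alpha^{6D}$, the first inequality in (11) fails with probability at most $\alpha^5$. The same argument applies to $Q_0$, which proves the claim.

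Fix $y\in B\setminus Y$ and put $J=\int_{W'(y)}|\tilde p(t,y)|\,dt$. Let $\pi$ be a polynomial of degree at most $D$. By (F2), the part of $W(y)$ where $|\pi|<(\alpha^6/32)^D\sup_{W(y)}|\pi|$ has length at most $\alpha^6\delta/4$. Consequently,
$$\int_E|\pi|\ge\alpha^{14D}\delta\sup_{W(y)}|\pi|\quad\text{if }E\subseteq W(y),\ |E|\ge\alpha^6\delta/2.\tag{12}$$

The function $\tilde p(\cdot,y)$ is piecewise polynomial, with breakpoints $\lambda_b(y)$. List the breakpoints in increasing order, and divide those belonging to $\mathcal C_a$ into maximal consecutive runs. By (6) and (10), each run is flanked on both sides by an open subinterval of $W(y)$ of length $\alpha^6\delta$ that contains no breakpoint. At least half of each such interval lies in $W'(y)$.

The polynomial pieces on the two sides of a run differ by the sum of the $Q_b$ over that run. Summing over the runs expresses $R_a(\cdot,y)$ as a signed sum of at most $2S$ such pieces. Applying (12) to the largest piece, and then (11), gives
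$$J\ge\alpha^{22D}\delta N.$$
Applying (12) to $Q_0(\cdot,y)$, and using (9) and (11), gives
$$J\ge\alpha^{21D}\delta N_0-2\alpha^{-20D}\delta N.$$
Together these inequalities yield $\delta N_0\le3\alpha^{-63D}J$, and therefore
$$J\ge\alpha^{64D}\delta M.\tag{13}$$

**Step 5: the test function.** Define
$$g(t,y)=\frac{\tilde p(t,y)}{\delta M}\,\mathbf 1[t\in W'(y)].$$
The Gaussian density is less than $1/2$, which gives assertion 2.

For $y\in K_a$, the window lies in $(-\tau,\tau)$, where the Gaussian density exceeds $1/20$. By (5), we have $f\tilde p=|\tilde p|$ on $W'(y)$, except on a set of length at most $\delta e(y)$. With (13), this gives assertion 3.

For assertion 1, expand $g$ by (8). Each of the polynomials $R_b/M$ and $Q_0/M$ is bounded by $1$ on a window over $B$ of half-width at least $r_0$. By (F2) in the variable $t$, each is bounded by $(6S^3/r_0)^D$ on $[-1,1]^{S+1}$. Applying (F2) along lines through the origin bounds its Gaussian norm by $(S/r_0)^{O(D)}$. Finally, $\delta\ge r_0=\exp(-O(DL^3))$. ∎

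### 4.4 Smoothing a polyhedron

The Window Lemma controls $F$ only on $K_a$. The next lemma supplies a weight that is concentrated on $K_a$ and is smooth in all but a few directions. It is the reason for using $\gamma^*$.

Put $\rho=\sqrt{1-\sigma^2}$. For a subspace $V\subseteq\mathbb R^S$, write $y=(y_V,y_\perp)$. Call a function *$V$-smooth* if it has the form
$$y\mapsto\mathbb E_\zeta\,\psi(y_V,\rho y_\perp+\sigma\zeta),$$
where $0\le\psi\le1$ and $\zeta$ is a standard Gaussian vector in $V^\perp$.

**Lemma 2** *Let $K$ be an intersection of at most $4S$ closed halfspaces with $\gamma^*(K)\ge\alpha$, and let $k=\lfloor\log_2(2/\alpha^2)\rfloor$. There is a function $\phi=\sum_V\phi_V$ such that*
$$0\le\phi\le1,\qquad \mathbb E\phi\ge\alpha^4/4,\qquad \mathbb E[\phi\,\mathbf 1_{K^c}]\le\alpha^{70D}.$$
*The sum is over at most $(4S+1)^k$ subspaces of dimension at most $k$, and each $\phi_V$ is $V$-smooth.*

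*Proof.* Write $K=\{y:\langle\nu_j,y\rangle\le\theta_j\text{ for all }j\}$. Consider the symmetric convex sets
$$A(u)=\{v:\ u+v\in K,\ u-v\in K\}=\{v:\ |\langle\nu_j,v\rangle|\le\theta_j-\langle\nu_j,u\rangle\text{ for all }j\}.$$
Let $\mu=N(0,\rho^2I)$, and let $\mu_E$ be the corresponding measure on a subspace $E$. If $u$ and $v$ are independent with law $\mu$, then $u+v$ and $u-v$ are independent with law $\gamma^*$. Thus $\mu(A(u))$ has mean at least $\alpha^2$. Call $u$ *good* if $\mu(A(u))\ge\alpha^2/2$. The good points have $\mu$-measure at least $\alpha^2/2$.

Fix a good $u$, and start with $E=\mathbb R^S$. Suppose $A(u)$ does not contain the centered ball of radius $\rho/2$ in $E$. Then some constraint $j$ confines $A(u)\cap E$ to a slab of half-width less than $\rho/2$. Take the first such $j$ and replace $E$ by $E\cap\nu_j^\perp$.

The slab has measure less than $1/2$, so by (F1) this replacement at least doubles $\mu_E(A(u)\cap E)$. The process therefore stops within $k$ steps. Put $V(u)=E^\perp$. This subspace is spanned by at most $k$ of the normals, and $A(u)$ contains the ball of radius $\rho/2$ in $V(u)^\perp$.

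Now draw $u\sim\mu$ and an independent standard Gaussian vector $z$. Then $y=u+\sigma z$ has law $\gamma$. Define the disjoint events
$$\mathcal A_V=\{u\text{ is good},\ V(u)=V,\ 2\sigma z_V\in A(u)\},$$
and put $\phi_V(y)=\Pr(\mathcal A_V\mid y)$. Clearly $0\le\phi\le1$.

By (F1), a good $u$ satisfies $\mu_V(A(u)\cap V)\ge\alpha^2/2$. Since $2\sigma\le\rho$, the condition $2\sigma z_V\in A(u)$ has at least that probability. Hence $\mathbb E\phi\ge\alpha^4/4$.

On $\mathcal A_V$, if also $2\sigma z_\perp\in A(u)$, then convexity gives $\sigma z\in A(u)$, and so $y\in K$. Given $u$ and $z_V$, the vector $2\sigma z_\perp$ violates any one constraint of $A(u)$ with probability at most $2\exp(-\rho^2/(32\sigma^2))$. A union bound and the definition of $\sigma$ give the third inequality.

Finally, we may write $u=\rho(\rho y+\sigma\zeta)$ and $z=\sigma y-\rho\zeta$, where $\zeta$ is standard Gaussian and independent of $y$. The event $\mathcal A_V$ depends on $(y_\perp,\zeta_\perp)$ only through $\rho y_\perp+\sigma\zeta_\perp$. So $\phi_V$ is $V$-smooth. ∎

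### 4.5 Proof of the Correlation Theorem

**Lemma 3** *Suppose $|\mathbb E[f\psi]|\ge\kappa>0$, where $\|\psi\|\le1$ and $\psi$ depends only on the projection of $x$ to a subspace $U$ of dimension $l\ge1$. Then $\hat C(f)\ge(\kappa/(Sl))^{O(l)}$.*

*Proof.* Write $\hat C=\hat C(f)$. For a unit vector $v$, the function $\Phi(\theta)=\mathbb E\big[f\,\mathbf 1[\langle v,x\rangle\le\theta]\big]$ is bounded in magnitude by $\hat C$. Integrate $e^{is\theta}\,d\Phi(\theta)$ by parts over $|\theta|\le\hat C^{-1/2}$, and bound the rest by Markov's inequality. This gives
$$|\mathbb E[fe^{i\langle\xi,x\rangle}]|\le3(1+|\xi|)\,\hat C^{1/2}\quad\text{for all }\xi.\tag{14}$$

Let $f_U=\mathbb E[f\mid x_U]$, and let $G$ be $f_U$ times the Gaussian density on $U$. Then $\int|G|\ge\|f_U\|^2\ge\kappa^2$.

Every line splits into at most $(S+1)(D+1)$ intervals on whose interiors $f$ is constant. Hence translation by a vector $v$ changes the product of $f$ and the Gaussian density by at most $S^2|v|$ in $L^1$. The same is true of its marginal $G$.

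Let $G_\eta$ be the convolution of $G$ with $N(0,\eta^2I)$, where $\eta=\kappa^2/(2S^2\sqrt l)$. Then $\int|G_\eta|\ge\kappa^2/2$. Since $|G_\eta|$ is bounded by the density of $N(0,(1+\eta^2)I)$, at most $\kappa^2/4$ of this integral lies outside the ball of radius $\sqrt{8l}/\kappa$. Therefore
$$\sup|G_\eta|\ge\frac{\kappa^2}4\Big(\frac{\kappa}{2\sqrt{8l}}\Big)^l.$$
On the other hand, Fourier inversion and (14) give
$$\sup|G_\eta|\le3\hat C^{1/2}\eta^{-l}(1+\sqrt l/\eta).$$
Comparing the two bounds proves the lemma. ∎

Take $a$, $g$ and $F$ from the Window Lemma, and take $\phi$ from Lemma 2 with $K=K_a$. The weight $\phi$ has mass at least $\alpha^4/5$ on $K_a\setminus Y$. Thus
$$\mathbb E[fg\phi]=\mathbb E[F\phi]\ge\frac{\alpha^{65D+4}}5-\mathbb E[e\,\mathbf 1_{K_a}]-\mathbb E[\phi\,\mathbf 1_{K_a^c}]-\|g\|\,\gamma(B^c)^{1/2}.$$
The first term is at least $4\alpha^{70D}$, and each of the next two is at most $\alpha^{70D}$. So is the last, because $\gamma(B^c)\le2Se^{-S/8}$, $\|g\|\le\exp(O(D^2L^3))$ and $D^3\le S$. Hence
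$$\mathbb E[fg\phi]\ge\alpha^{70D}.$$

Select one term of $g$ and one term of $\phi$, and normalize the polynomial so that $\|R\|=1$. Since $k=O(L^2)$, the selection can be made so that
$$|\mathbb E[f\,R\,\mathbf 1_P\,\phi_V]|\ge\kappa_0=\exp(-O(D^2L^3)).$$

Expand $\phi_V$ in the orthonormal Hermite polynomials $\mathrm H_\beta$ on $V^\perp$. By $V$-smoothness,
$$\phi_V(y)=\sum_\beta\rho^{|\beta|}c_\beta(y_V)\,\mathrm H_\beta(y_\perp),\qquad\sum_\beta c_\beta(y_V)^2\le1.$$
Choose $d\ge D$ with $\rho^d\le\kappa_0/2$ and $d=O(\sigma^{-2}\log(2/\kappa_0))=O(D^3L^5)$. By Cauchy–Schwarz, the terms of degree above $d$ contribute at most $\kappa_0/2$. So some $\beta$ with $|\beta|\le d$ satisfies
$$|\mathbb E[f\,\mathbf 1_P\,c_\beta\,R\,\mathrm H_\beta]|\ge\tfrac12\kappa_0(S+1)^{-d}.$$

The polynomial $R\,\mathrm H_\beta$ has degree at most $2d$. Since $d\le S^2$, the magnitudes of its coefficients sum to $S^{O(d)}$. Apply to each monomial the identity
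$$z_1\cdots z_j=\frac1{2^jj!}\sum_{\epsilon\in\{-1,1\}^j}\epsilon_1\cdots\epsilon_j\,(\epsilon_1z_1+\dots+\epsilon_jz_j)^j .$$
We obtain a function
$$\psi=\mathbf 1_P\,c_\beta(y_V)\,\langle v,x\rangle^j,\qquad |v|\le j\le2d,$$
with $|\mathbb E[f\psi]|\ge S^{-O(d)}$ and $\|\psi\|\le S^{O(d)}$. It depends on at most $k+5$ linear forms. Lemma 3 now gives
$$\hat C(f)\ge S^{-O(dk)}=\exp(-O(D^3L^8)).\qquad∎$$

### 4.6 Proofs of the corollaries

Corollary 1 is the case $D=1$, after projecting onto the span of the $v_j$. Corollary 2 follows from $\hat C(f)\le\hat C(g)+2\varepsilon$.

*Proof of Corollary 3.* For a standard Gaussian variable $z$, put
$$\chi(\xi)=\mathbb E[\operatorname{sgn}(z)e^{i\xi z}]=i\,\mathbb E\sin(\xi|z|).$$
Cauchy–Schwarz gives $|\chi|\le2^{-1/2}$. Also $|\chi(\xi)|\le\min\{|\xi|,2/|\xi|\}$, the second bound by integration by parts.

Let $h=\operatorname{sgn}(\langle v,x\rangle-\theta)$ with $v\ne0$. Use the boundedly convergent formula $\operatorname{sgn}u=\frac2\pi\int_0^\infty\frac{\sin su}s\,ds$, valid for $u\neq0$. Apply the second estimate to one coordinate with $v_i\ne0$, and the first estimate to the others:
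$$|C_{\mathrm{Par},h}|\le\frac2\pi\int_0^\infty\prod_i|\chi(sv_i)|\,\frac{ds}s\le\frac2\pi\cdot2\sqrt2\cdot2^{-(n-1)/2}.$$
Constants are uncorrelated with $\mathrm{Par}$. So $\hat C(\mathrm{Par})\le3\cdot2^{-n/2}$, and Corollary 1 gives
$$\exp(-C\log^8S)\le3\cdot2^{-n/2}+2\varepsilon.\tag{15}$$
Taking logarithms proves the claim. ∎

*Proof of Corollary 4.* Feed the circuit the real vector $\sqrt m\,x$, where $x$ is standard Gaussian. Let $z$ be the nearest vector of odd integers. Almost surely it has the same signs as $x$.

By Chebyshev's inequality, $z$ lies outside $[-m,m]^n$ with probability at most $4n/m$. A first-layer gate distinguishes $z$ from $\sqrt m\,x$ only if $x$ lies within $\sqrt{n/m}$ of a fixed hyperplane, which has probability at most $\sqrt{n/m}$. The circuit therefore computes $\mathrm{Par}(x)$ with error at most $(S+4)\sqrt{n/m}$. Substitute this in (15) and take logarithms. ∎

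## 5 Concluding Remarks

On Gaussian inputs, small correlation with all threshold functions forces a depth-two circuit of very small error to be large, whatever its weights. The geometry of the first layer takes the place of the orthogonality assumed in [15], at a quasi-polynomial cost.

Three questions remain. We do not know whether the bound in Corollary 1 can be made polynomial in $1/S$, and we have not optimized the exponent $8$. Our size bounds say nothing at constant error. Finally, the proof needs every affine function to be anti-concentrated at very small scales. This fails on the boolean cube, so the depth question of [15] remains open for boolean inputs.

## References

[1] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[2] J. Bruck. Harmonic analysis of polynomial threshold functions. *SIAM J. Discrete Math.*, 3:168–177, 1990.

[3] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

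[4] A. Chattopadhyay and N. S. Mande. Weights at the bottom matter when the top is heavy. arXiv:1705.02397, 2017.

[5] A. Daniely. Depth separation for neural networks. *Conference on Learning Theory*, 2017.

[6] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *Conference on Learning Theory*, 2016.

[7] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. *FSTTCS*, 2001.

[8] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.*, 46:129–154, 1993.

[10] D. M. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *ACM Symp. Theory of Computing*, 2016.

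[11] M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoret. Comput. Sci.*, 174:137–156, 1997.

[12] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40:607–620, 1993.

[13] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 56:269–293, 1952.

[14] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[15] V. P. Roychowdhury, A. Orlitsky, K. Y. Siu, and T. Kailath. On the circuit complexity of neural networks. *Advances in Neural Information Processing Systems 3*, 953–959, 1991.
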